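\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Replicate or Download: The Security Threshold of Almost All Boolean
Functions with One Sample of Storage per Worker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computing protects the evaluation of a low-degree polynomial against
Byzantine workers at a much smaller cost than replication. We ask whether
any encoding, linear or not, does the same for general Boolean functions.
A master evaluates $f:\{0,1\}^m\to\{0,1\}$ on $K$ samples using $N\ge K$
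workers, each of which stores $m$ bits and returns $\lceil\lambda m\rceil$
bits, where $0<\lambda\le1$. The workers and the decoder are arbitrary.
The encoder may be nonlinear and may depend on $f$, provided that it has a
circuit of size $2^{0.99m}$. For fixed $N,K,\lambda$ and $m\to\infty$, we
prove that for almost every $f$ the largest number of adversaries that can
be tolerated with zero error is exactly
\[
\max\Bigl\{\Bigl\lfloor\frac{N-K}{2K}\Bigr\rfloor,
           \Bigl\lfloor\frac{N-K/\lambda}{2}\Bigr\rfloor\Bigr\}.
\]
Replication achieves the first term, and downloading the entire dataset
achieves the second. Up to factors $1\pm\epsilon$, the outer bound extends
to systems with $N=O(K)$ and $N=2^{o(m)}$. In this range, beating
replication by a constant factor forces decoding complexity
$2^{\Omega(m)}$. If a constant fraction of the workers may fail, it also
forces $\Omega(Km)$ bits of communication under unlimited interaction.
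Finally, we allow more storage, for encodings that are binary linear or
act bit by bit. With $N=4K$, $K$ adversaries and $m\le K\le m^{O(1)}$, the
storage needed for polynomial-size decoding of almost every $f$ is $m^2$
bits per worker, up to logarithmic factors.
\end{abstract}

\begin{IEEEkeywords}
Boolean function, coded computing, nonlinear encoding, outer bound
\end{IEEEkeywords}

\section{Introduction}

A computation that is spread over untrusted machines needs redundancy. The
simplest form is replication: to withstand $b$ adversarial workers, give
each sample to $2b+1$ of them and take a vote. This works for every
function, but $N$ workers that each hold one of $K$ samples can then
withstand only about $N/(2K)$ adversaries. Coded computing does much
better for polynomials. With Lagrange Coded Computing (LCC)~\cite{lcc},
each worker holds one coded sample and returns one value, and a polynomial
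of degree $d$ is protected against $\lfloor(N-d(K-1)-1)/2\rfloor$
adversaries.

The Boolean functions that validate blockchain transactions or make up a
block cipher have high degree, and LCC gives them little protection. Yang
and Avestimehr~\cite{ya} therefore asked for the largest possible
\emph{security threshold}, the number of adversaries tolerated, for a
given Boolean function $f$, and for a scheme that attains it with low
decoding complexity. They reach the threshold $\lfloor(N-K)/2\rfloor$ for
every $f$ by passing to the real numbers and letting the master apply
threshold functions. The master's work is then proportional to the number
of monomials or of satisfying inputs of $f$, which is typically
exponential in the input length. For general polynomials they also gain by
preprocessing the samples nonlinearly.

These schemes show that degree alone does not settle the matter. An outer
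bound proved for one kind of encoding or decoding may be bypassed by
another. This leads to the problem studied here: \emph{is there any way to
encode the data, with one sample's worth of storage per worker, that makes
general Boolean functions both more secure than replication and cheaper
for the master than retrieving the data?}

\subsection{Main Contributions}

We show that the answer is no for almost all Boolean functions. Our
results concern zero-error schemes and use no computational assumption.

Suppose that a sample has $m$ bits, and that each worker stores $m$ bits
and returns $\ell$ bits. For fixed $N$ and $K$, for
$\ell=\lceil\lambda m\rceil$ with fixed $\lambda\in(0,1]$, and for almost
every $f$, Theorem~\ref{thm:exact} determines the optimal security
threshold exactly. It is attained by one of the two baseline schemes in
Table~\ref{tab}. The only restriction on the encoder is that it has a
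circuit of size $2^{0.99m}$. Some restriction of this kind is necessary,
since an encoder that can evaluate $f$ can store the results.

Theorem~\ref{thm:download} extends the outer bound to growing systems with
$N=O(K)$ and $N=2^{o(m)}$, which include systems with far more workers
than bits per sample. If $2b+1\ge(1+\epsilon)N/K$, then for almost every
$f$ a scheme that tolerates $b$ adversaries satisfies
\[
(N-2b)\,\ell\ge(1-\epsilon)Km .
\]
Up to the factor $1-\epsilon$, this is the Singleton bound for recovering
all $Km$ bits of the dataset, although the master wants only $K$ bits.
Under the same hypotheses, the decoder must have size $2^{\Omega(m)}$
however much it downloads (Theorem~\ref{thm:decoder}). If the number of
failures also is a constant fraction of $N$, then interaction reduces the
communication by at most a constant factor
(Theorem~\ref{thm:interactive}).

We then ask how much storage removes the obstruction. For encodings that
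are linear over $\F_2$ or act bit by bit, Theorem~\ref{thm:storage} gives
a trade-off between storage and decoding complexity. When $N=4K$, $b=K$
and $m\le K\le m^{O(1)}$, it shows that almost every $f$ needs
$\Omega(m^2/\log m)$ bits per worker for polynomial-size decoding. The
codes of Jia and Jafar~\cite{csa} achieve $O(m^2\log m)$. For arbitrary
encodings, the case of storage substantially above $m$ bits remains open.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Security threshold} & \textbf{Who evaluates $f$}\\ \hline
Replication & $\lfloor\frac{N-K}{2K}\rfloor$ & the workers\\ \hline
Downloading the data & $\lfloor\frac{N-K/\lambda}{2}\rfloor$ & the master\\ \hline
Outer bound, almost every $f$ & the larger of the two & --\\ \hline
\end{tabular}
\medskip
\caption{Storage $m$ and download $\lceil\lambda m\rceil$ per worker, for
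fixed $N,K,\lambda$, large $m$, and encoders of size at most $2^{0.99m}$.}
\label{tab}
\end{table}

\subsection{Related Prior Work}

Two lines of work are relevant: coded computing, and lower bounds for
local decoding.

The outer bounds of \cite{lcc} and \cite{ya} assume that the encoding is
linear and that the workers evaluate a polynomial. Later schemes trade
storage for download~\cite{csa}, work over all fields~\cite{soto}, or use
list decoding with side information~\cite{list}. Another direction treats
non-polynomial functions by giving up exact
recovery~\cite{berrut,general}. Closest in spirit to our download bound is
the work of Blackwell and Wootters~\cite{bw}, who prove a bandwidth lower
bound for computing a product of two field elements from Reed--Solomon
encoded data. Their function is explicit and their code is fixed. We
consider typical functions and leave the code free.

Rudow, Rashmi and Guruswami~\cite{rrg} related coded computing to the
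locality of codes. Our proof builds on the argument of Katz and
Trevisan~\cite{kt} for locally decodable codes: a small random part of a
codeword cannot determine many message bits. Here the message is the truth
table of $f$, and the codeword consists of the workers' answer tables. Two
obstacles prevent a direct application. First, our decoder may know $f$,
so its output certifies nothing about $f$. We use collisions between
answers instead. Second, the workers' contents need not be smoothly
distributed, and under replication they are not. We show that, on a large
set of datasets, the compression argument can fail only because disjoint
groups of workers each nearly hold one sample. This step uses the theorem
of Park and Pham~\cite{pp} and the standard passage to a spread
subfamily, as in~\cite{alwz}. The proof of Theorem~\ref{thm:storage}
adapts the counting argument for simultaneous messages
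from~\cite{bgkl,prs}.

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $M=2^m$. Logarithms
are binary. Elements of $\{0,1\}^m$ are called \emph{points}. ``Almost
every $f$'' means all but an $o(1)$ fraction of the $2^M$ Boolean
functions as $m\to\infty$.

\section{System Model}\label{sec:model}

A \emph{dataset} $X=(X_1,\dots,X_K)$ consists of $K$ points, and the
master wants the outputs $f(X_1),\dots,f(X_K)$. There are $N\ge K$
workers. A scheme with \emph{storage} $s$ and \emph{download} $\ell\ge1$
consists of an encoder $\vec g=(g_1,\dots,g_N)$, worker functions
$h_1,\dots,h_N$ and a decoder:
\[
g_n:(\{0,1\}^m)^K\to\{0,1\}^s,\qquad
h_n:\{0,1\}^s\to\{0,1\}^\ell,\qquad
\mathrm{Dec}:(\{0,1\}^\ell)^N\to\{0,1\}^K .
\]
Worker $n$ stores $g_n(X)$, and its \emph{answer} is $h_n(g_n(X))$. The
worker functions and the decoder may depend on $f$ in any way. The
\emph{decoding complexity} is the size of the smallest Boolean circuit of
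fan-in two for $\mathrm{Dec}$, counting inputs and outputs.

\begin{definition}[Security threshold]
For $0\le b\le N$, a scheme is \emph{$b$-secure} if, for every dataset,
the decoder returns the correct outputs whenever at most $b$ answers are
replaced by arbitrary strings. The security threshold of the scheme is the
largest such $b$.
\end{definition}

\begin{remark}
The security requirement is that of \cite{ya}, but we count bits rather
than field elements. This is needed once the workers are unrestricted,
because one real number can hold the whole dataset. The Boolean schemes of
\cite{ya} embed each bit in a larger field, so in general they have $s>m$.
Section~\ref{sec:storage} treats encoders of that kind.
\end{remark}

Security is used in the outer bounds through the following fact.

\begin{lemma}\label{lem:distance}
In a $b$-secure scheme, two datasets on which at least $N-2b$ workers give
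the same answers have the same outputs. Moreover, the outputs are
determined by $b$, the function $\mathrm{Dec}$, and the true answers of
any specified $N-2b$ workers.
\end{lemma}

\begin{proof}
Call a word of $N$ answers stable if $\mathrm{Dec}$ is constant on the
Hamming ball of radius $b$ around it. The true answers form a stable word.
Two stable words that agree in $N-2b$ positions have intersecting balls,
so they decode to the same outputs. Both claims follow.
\end{proof}

\section{Overview of Two Baseline Schemes}\label{sec:baseline}

\emph{Replication.} Each sample is stored by $2b+1$ workers, which
evaluate $f$ and return one bit. The master takes a majority for each
sample. This needs $K(2b+1)\le N$, so replication achieves the threshold
$\lfloor(N-K)/(2K)\rfloor$ with $s=m$ and $\ell=1$.

\emph{Downloading the data.} Suppose that $\log N\le\ell\le m$ and
$(N-2b)\ell\ge Km$. Write the dataset as $N-2b$ elements of
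$\F_{2^\ell}$ and encode them with a Reed--Solomon code of length $N$.
Each worker stores one symbol and returns it. The master corrects $b$
errors, recovers $X$ and evaluates $f$ itself. For
$\ell=\lceil\lambda m\rceil$ and large $m$, this works for every $b$ with
$0\le b\le(N-K/\lambda)/2$.

Both encoders have polynomial size. The first scheme uses no coding across
samples, and in the second the workers compute nothing.

\section{Matching Outer Bound for Nonlinear Encodings}\label{sec:outer}

In this section we prove that one of the two baselines is optimal. The
following informal example shows the idea.

\begin{example}
Let $K=2$, $N=5$ and $b=1$, so that replication is one worker short. Let
worker $n$ store $X_1+\alpha_nX_2\in\F_{2^m}$, with distinct nonzero
$\alpha_n$. If $3\ell$ is well below $2m$, then most datasets $X$ produce
the same first three answers as some other dataset $X'$. By
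Lemma~\ref{lem:distance}, six entries of the tables $h_1,h_2,h_3$ then
prove that $f(X_k)=f(X'_k)$ for $k=1,2$. Such proofs are so plentiful that
a random $2^{-0.01m}$ fraction of the entries should still prove
$\Omega(2^m)$ independent equalities. This would compress the truth table
of $f$, which is impossible for most $f$.
\end{example}

\begin{theorem}\label{thm:exact}
Fix integers $N\ge K\ge1$ and a real number $\lambda\in(0,1]$. Let
$\beta^*(f)$ be the largest security threshold of a scheme for $f$ with
$s=m$ and $\ell=\lceil\lambda m\rceil$ whose encoder has a circuit of size
at most $2^{0.99m}$. For almost every $f:\{0,1\}^m\to\{0,1\}$,
\begin{equation}\label{eq:exact}
\beta^*(f)=\max\Bigl\{\Bigl\lfloor\frac{N-K}{2K}\Bigr\rfloor,
           \Bigl\lfloor\frac{N-K/\lambda}{2}\Bigr\rfloor\Bigr\}.
\end{equation}
\end{theorem}

We deduce this from a bound in which $N$ and $K$ may grow. Given
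$0<\epsilon\le1/2$ and $c\ge1$, define the positive constants
\begin{equation}\label{eq:constants}
\gamma=\frac{\epsilon^2}{8+4c},\qquad \rho=\frac{\gamma^2}{1000},\qquad
J=\Bigl\lceil\frac{2c}{\rho}\Bigr\rceil,\qquad \eta=\rho\gamma J^{-J}.
\end{equation}
In the rest of this section, in Section~\ref{sec:applications} and in the
appendix, we assume that
\begin{equation}\label{eq:range}
m\ge m_0(\epsilon,c),\qquad K\le N\le\min\{cK,2^{\eta m}\},\qquad
s\le(1+\eta)m,
\end{equation}
where $m_0(\epsilon,c)$ is sufficiently large.

\begin{theorem}\label{thm:download}
Assume \eqref{eq:range} and $2b+1\ge(1+\epsilon)N/K$, and let $\vec g$ be
any encoder. For all but a $2^{-M^{1-\epsilon}}$ fraction of the Boolean
functions $f$, every $b$-secure scheme for $f$ with encoder $\vec g$
satisfies
\begin{equation}\label{eq:download}
(N-2b)\,\ell\ge(1-\epsilon)Km .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:union}
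An encoder that does not depend on $f$ may have any complexity here. By a
union bound, Theorem~\ref{thm:download} also holds for almost every $f$
simultaneously for all encoders with circuits of size at most
$M^{1-2\epsilon}$, since there are only $2^{O(mM^{1-2\epsilon})}$ of them.
Such an encoder may therefore be chosen after $f$. The same applies to
Theorems~\ref{thm:decoder} and~\ref{thm:interactive}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Section~\ref{sec:baseline} gives achievability. Let $b$ be one more than
the right side of \eqref{eq:exact}. Then $K(2b+1)\ge N+1$ and
$\lambda(N-2b)<K$. Choose $0<\epsilon\le\min\{1/N,1/200\}$ so small that
$\lambda(N-2b)<(1-\epsilon)K$, and take $c=N/K$. For large $m$ the
hypotheses of Theorem~\ref{thm:download} hold and \eqref{eq:download}
fails. By Remark~\ref{rem:union}, almost every $f$ has no $b$-secure
scheme of the stated kind.
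\end{proof}

\subsection{Witnesses and Incompressibility}

Fix the encoder $\vec g$. A \emph{cell} is an element of
$\Omega=[N]\times\{0,1\}^s$, that is, a worker together with a possible
content of its storage. For $A\subseteq[N]$, put
\[
\Lambda_A(X)=\{(n,g_n(X)):n\in A\},\qquad \Lambda(X)=\Lambda_{[N]}(X).
\]

\begin{definition}
A \emph{witness system} assigns to each point $x$ a family of subsets of
$\Omega$, each of size at most $2N$, called the witnesses for $x$. For
$L\subseteq\Omega$, let $T(L)$ be the set of points that have a witness
contained in $L$. The system is \emph{incompressible} if
\begin{equation}\label{eq:incompressible}
|T(L)|\le M^{3\eta}\max\{|L|,M^{1-\gamma}\}
\qquad\text{for all }L\subseteq\Omega .
\end{equation}
\end{definition}

In each application, a witness for $x$ will be a set of cells on which the
workers' behavior constrains $f(x)$. A \emph{record} on $L$ consists of a
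label of at most $M^\eta$ bits for each cell of $L$, together with at most
$M^{1-\gamma+\eta}$ further bits.

\begin{lemma}\label{lem:count}
Let $\mathcal F$ be a set of Boolean functions. Suppose that each
$f\in\mathcal F$ is given a witness system and, for every
$L\subseteq\Omega$, a record on $L$. Suppose that $L$ and its record
determine, by a rule that does not depend on $f$, both the set $T(L)$ and
a list of at most $2^{M-|T(L)|/2}$ functions that contains $f$. Then the
witness system is incompressible for all but at most $2^{M-M^{1-\gamma}}$
members of $\mathcal F$.
\end{lemma}

\begin{proof}
Fix a size $l$ and put $u=\max\{l,M^{1-\gamma}\}$. Since
$|\Omega|\le M^2$, the number of pairs consisting of a set $L$ of size $l$
and a record on it is at most
\[
|\Omega|^l\,2^{l(M^\eta+1)}\,2^{uM^\eta+1}\le2^{uM^{2\eta}} .
\]
A pair that violates \eqref{eq:incompressible} accounts for at most
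$2^{M-uM^{3\eta}/2}$ functions. Hence at most
$2^{M-uM^{2\eta}}\le2^{M-M^{1-\gamma+2\eta}}$ functions have a violating
set of size $l$. Summing over the $|\Omega|+1$ values of $l$ gives the
claim.
\end{proof}

\subsection{Incompressibility Forces Replication}

The next lemma is the main step. It finds, in any encoder with an
incompressible witness system, disjoint groups of workers that behave like
the holders of replicated samples. Its proof is in the appendix.

\begin{lemma}\label{lem:owners}
Consider an incompressible witness system and a set $\D_0$ of at least
$M^{(1-\eta)K}$ datasets. There exist
\begin{itemize}
\item a set $\D\subseteq\D_0$ with $|\D|\ge M^{(1-\gamma)K}$,
\item a set $I\subseteq[K]$ with $|I|\ge(1-\gamma)K$, and pairwise
disjoint, possibly empty, sets $O_k\subseteq[N]$ for $k\in I$,
\item a bipartite graph between cells and points, with all degrees at most
$M^\gamma$,
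\end{itemize}
such that the following hold for all $X,X'\in\D$ and $k\in I$.
\begin{enumerate}
\item[(a)] The cell $(n,g_n(X))$ is adjacent to $X_k$ if and only if
$n\in O_k$.
\item[(b)] Every witness for $X_k$ that is contained in
$\Lambda(X)\cup\Lambda(X')$ includes a cell adjacent to $X_k$.
\end{enumerate}
\end{lemma}

We call the workers in $O_k$ the \emph{owners} of sample $k$. On $\D$, the
sample and the storage of any one of its owners determine each other up to
$\gamma m$ bits.

\subsection{Proof of Theorem~\ref{thm:download}}

Let $\mathcal F$ be the set of functions that have a $b$-secure scheme
with encoder $\vec g$ violating \eqref{eq:download}, and choose one such
scheme for each. An answer takes at most $2^s$ values, so after relabeling
the answers we may assume $\ell\le2m\le M^\eta$.

\emph{The witnesses.} Suppose that the workers in a set $A$ with
$|A|\ge N-2b$ give the same answers on $X$ and $X'$, and that
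$X_k\ne X'_k$. We then declare $\Lambda_A(X)\cup\Lambda_A(X')$ to be a
witness for $X_k$ and for $X'_k$. The record on $L$ labels each cell
$(n,y)\in L$ with $h_n(y)$.

This record determines every tuple $(X,X',A,k)$ as above whose witness
lies in $L$. It thus determines the graph on points formed by the
corresponding edges $\{X_k,X'_k\}$. The non-isolated vertices of this
graph form $T(L)$, so it has at most $M-|T(L)|/2$ components. By
Lemma~\ref{lem:distance}, $f$ is constant on each component. Hence
Lemma~\ref{lem:count} applies. As $\gamma\le\epsilon$, it remains to show
that a scheme with an incompressible witness system satisfies
\eqref{eq:download}.

Apply Lemma~\ref{lem:owners} with $\D_0$ the set of all datasets. We use
its conclusion in the following form.
\begin{itemize}
\item[$(*)$] Let $\mathcal C\subseteq\D$, $k\in I$ and $E'\subseteq[N]$.
If every answer outside $E'$ is constant on $\mathcal C$ and
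$|E'\cup O_k|\le2b$, then $X_k$ takes at most $M^{2\gamma}$ values on
$\mathcal C$.
\end{itemize}
To see this, fix $X'\in\mathcal C$ and take $X\in\mathcal C$ with
$X_k\ne X'_k$. The cells of $X$ and $X'$ at the workers outside
$E'\cup O_k$ form a witness for $X_k$. By (b), one of these cells is
adjacent to $X_k$. By (a), that cell is not in $\Lambda(X)$, so it is in
$\Lambda(X')$. This leaves at most $NM^\gamma+1\le M^{2\gamma}$ values for
$X_k$, counting $X'_k$.

\emph{Choosing the workers to ignore.} Let
$I_1=\{k\in I:|O_k|\ge2b+1\}$ be the set of fully replicated samples. Put
$K_1=|I_1|$, $\theta=1-K_1/K$ and $U=I\setminus I_1$. The owner sets are
disjoint, so $K_1\le N/(2b+1)\le K/(1+\epsilon)$. Therefore
\[
\theta\ge\epsilon/2,\qquad |U|\ge(\theta-\gamma)K>0 .
\]
Let $V=[N]\setminus\bigcup_{k\in I_1}O_k$, and let $k^*\in U$ maximize
$|O_k|$. Choose $E$ with $O_{k^*}\subseteq E\subseteq V$ and
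$|E|=\min\{2b,|V|\}$, and put $R=V\setminus E$.

\emph{Counting $\D$.} We specify a dataset $X\in\D$ in five steps.
\begin{enumerate}
\item Specify the samples outside $U$. There are at most $M^{K-|U|}$
choices.
\item Specify the cells of the workers outside $V$. By (a), each is
adjacent to a sample already specified, so there are at most
$M^{\gamma N}$ choices.
\item Specify the answers of the workers in $R$. There are at most
$2^{\ell|R|}$ choices. All answers outside $E$ are now fixed.
\item Specify $X_{k^*}$, and then the cells of its owners. By $(*)$ with
$E'=E$, and by (a), there are at most $M^{2\gamma}M^{\gamma N}$ choices.
All answers outside $E\setminus O_{k^*}$ are now fixed.
\item Specify the other samples $k\in U$. Since
$|E\setminus O_{k^*}|+|O_k|\le|E|\le2b$, statement $(*)$ leaves at most
$M^{2\gamma}$ choices for each.
\end{enumerate}
Comparing with $|\D|\ge M^{(1-\gamma)K}$ gives
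\[
(1-\gamma)K\le K-|U|+\frac{\ell|R|}{m}+2\gamma N+2\gamma K .
\]
Since $N\le cK$ and $(4+2c)\gamma=\epsilon^2/2\le\epsilon\theta$, we
obtain
\begin{equation}\label{eq:R}
\ell|R|\ge\bigl(\theta-(4+2c)\gamma\bigr)Km\ge(1-\epsilon)\theta Km .
\end{equation}
In particular $R$ is nonempty, so $|E|=2b$. Using $2b+1\ge(N-2b)/K$, we
get
\[
|R|\le N-2b-K_1(2b+1)\le\theta(N-2b).
\]
Together with \eqref{eq:R}, this proves \eqref{eq:download}. \qed

\section{Application to Decoding Complexity and Interaction}
\label{sec:applications}

Different witness systems give two further bounds. In both proofs,
Lemma~\ref{lem:owners} demands more owners than there are workers.

\subsection{Decoding Complexity}

The master might accept a large download in exchange for a simple decoder.
The next theorem rules this out. At one sample of storage, and for almost
every function, it gives a negative answer to the question in \cite{ya} of
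whether high security is compatible with low decoding complexity.

\begin{theorem}\label{thm:decoder}
Assume \eqref{eq:range} and $2b+1\ge(1+\epsilon)N/K$, and let $\vec g$ be
any encoder. For all but a $2^{-M^{1-\epsilon}}$ fraction of the Boolean
functions $f$, every $b$-secure scheme for $f$ with encoder $\vec g$ has
$\ell>2^{\eta m}$ or decoding complexity greater than $2^{(1-\epsilon)m}$.
In either case, the decoding complexity exceeds $2^{\eta m}$.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the set of functions that have a scheme violating both
alternatives, and choose one for each. The witnesses for $x$ are the sets
$\Lambda_A(X)$ with $|A|\ge N-2b$ and $X_k=x$ for some $k$. The record on
$L$ consists of the labels $h_n(y)$ and the decoding circuit, which takes
$O(mM^{1-\epsilon})\le M^{1-\gamma+\eta}$ bits. The set $T(L)$ depends
only on $L$, and by Lemma~\ref{lem:distance} the record determines $f$ on
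it. By Lemma~\ref{lem:count}, it suffices to show that this witness system
is not incompressible.

Suppose that it is. Apply Lemma~\ref{lem:owners} to the set of all
datasets, and take $X\in\D$ and $k\in I$. If $|O_k|\le2b$, then
$\Lambda_{[N]\setminus O_k}(X)$ is a witness for $X_k$. By (a) it has no
cell adjacent to $X_k$, which contradicts (b). So every owner set has at
least $2b+1$ members, and
\[
N\ge(1-\gamma)K(2b+1)\ge(1-\gamma)(1+\epsilon)N>N,
\]
a contradiction.
\end{proof}

\subsection{Interactive Protocols}

We now allow any number of rounds and let the workers hear each other. A
\emph{protocol} for a set of workers writes bits on a public board. The
board so far determines whether the protocol stops and, if not, which
worker writes next. The bit written is a function of the board and of that
worker's storage. The final board must determine $f(X_1),\dots,f(X_K)$ for
every dataset. The cost is the largest number of bits written. The master
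has no input, so its instructions are functions of the board and cost
nothing.

We consider only the mildest failures: some workers are absent, and
everyone knows in advance which ones. A Byzantine worker can always send
zeros, so the bound also applies to protocols that tolerate $e$
adversaries.

\begin{theorem}\label{thm:interactive}
Assume \eqref{eq:range}, let $\vec g$ be any encoder, and let $e$ be an
integer with $e\ge\epsilon N$ and $e+1\ge(1+\epsilon)N/K$. Put
$t=2^{\lceil4c/\epsilon\rceil}$. For all but a $2^{-M^{1-\epsilon}}$
fraction of the Boolean functions $f$, there is a set $E$ of at most $e$
workers such that every protocol for the workers outside $E$ costs more
than $(\eta/t)Km$ bits.
\end{theorem}

\begin{proof}
Let $w=\lceil(1+\epsilon)N/K\rceil-1$, so that $1\le w\le\min\{e,2c\}$.
Since $\lfloor e/w\rfloor\ge\epsilon N/(4c)$, we can partition the workers
into at most $\lceil4c/\epsilon\rceil$ blocks of size at most
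$\lfloor e/w\rfloor$. Let $\mathcal E$ be the family of unions of at most
$w$ blocks. It has at most $t$ members, each of size at most $e$, and
every set of at most $w$ workers lies in one of them.

Let $\mathcal F$ be the set of functions that have, for each
$E\in\mathcal E$, a protocol of cost at most $(\eta/t)Km$ for the workers
outside $E$. Fix $f\in\mathcal F$ and such protocols. Together they have
at most $M^{\eta K}$ tuples of final boards. Some tuple
$(\pi_E)_{E\in\mathcal E}$ therefore occurs on a set $\D_0$ of at least
$M^{(1-\eta)K}$ datasets. Let $z\in\{0,1\}^K$ be their common output.

Say that a cell $(n,y)$ with $n\notin E$ \emph{fits} $\pi_E$ if worker
$n$, storing $y$, would write each of its bits in $\pi_E$ given the bits
before it. If all cells of $\Lambda_{[N]\setminus E}(X)$ fit $\pi_E$, then
the protocol produces $\pi_E$ on $X$, so $f(X_k)=z_k$ for all $k$. In this
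case we declare that set of cells to be a witness for each $X_k$. The
record on $L$ consists of $z$ and, for each cell, the set of $E$ for which
it fits $\pi_E$. It determines $T(L)$ and the values of $f$ there. By
Lemma~\ref{lem:count}, it suffices to show that this system is not
incompressible.

If it is, apply Lemma~\ref{lem:owners} to $\D_0$, and take $X\in\D$ and
$k\in I$. If $|O_k|\le w$, choose $E\in\mathcal E$ containing $O_k$. Then
$\Lambda_{[N]\setminus E}(X)$ is a witness for $X_k$ with no cell adjacent
to $X_k$, which contradicts (b). Hence $N\ge(1-\gamma)K(w+1)>N$, a
contradiction.
\end{proof}

\section{Extension to Larger Storage}\label{sec:storage}

In this section we drop assumption \eqref{eq:range} and consider two
classes of encoders. An encoder is \emph{linear} if each $g_n$ is linear
over $\F_2$. It is \emph{bitwise} if
\[
g_n(X)=\bigl(\phi_n(X_1[j],\dots,X_K[j])\bigr)_{j\in[m]},
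\]
where $X_k[j]$ is the $j$th bit of $X_k$ and $\phi_n$ is any map that
takes at most $2^{s/m}$ values. LCC on Boolean data and the three Boolean
schemes of \cite{ya} are bitwise, with $s/m$ the number of bits needed for
one coded symbol.

\subsection{Outer Bound for Linear and Bitwise Encoders}

\begin{theorem}\label{thm:storage}
For large $m$, all but a $2^{-M/2}$ fraction of the Boolean functions $f$
have the following property. Every $b$-secure scheme for $f$ with a linear
or bitwise encoder and $m\le s\le bKm/N$ has decoding complexity at least
\[
\tfrac18\cdot2^{\,bKm^2/(6N^2s)} .
\]
\end{theorem}

The upper limit on $s$ is about half the storage that replication uses.

\begin{proof}
Put $t=\lfloor bKm/(Ns)\rfloor\ge1$, $r=\lceil N/t\rceil$ and
$v=\lfloor m/(2r)\rfloor$. Then $r\le3N^2s/(bKm)$, so it suffices to prove
the lower bound $2^{v-2}$. Partition the workers into $r$ groups of size
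at most $t$.

In the linear case, let $U_i$ be the common kernel of the encoders in
group $i$. Say that the group \emph{exposes} $k$ if the projection of
$U_i$ to the $k$th sample has dimension less than $m/2$. Since
$\dim U_i\ge Km-ts$, a group exposes at most $2ts/m$ samples. In the
bitwise case, say that a group exposes $k$ if its values $\phi_n(a)$
determine $a_k$ for all $a\in\{0,1\}^K$. Such a group exposes at most
$ts/m$ samples. In both cases, by averaging, there is a $k$ such that the
groups exposing $k$ contain at most $2Nts/(Km)\le2b$ workers. Discard
these groups.

We construct a map $\psi$ from points to datasets with $\psi(x)_k=x$, and
a subspace $V_i\subseteq\F_2^m$ of dimension $v$ for each remaining group
$i$, such that the storage of group $i$ on $\psi(x)$ depends only on the
coset $x+V_i$.

In the linear case, choose $V_i$ inside the projection of $U_i$ so that
the sum of the $V_i$ is direct. This can be done greedily because
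$rv\le m/2$. Lift a basis of each $V_i$ to $U_i$, and extend to a linear
map $\psi$ with $\psi(x)_k=x$.

In the bitwise case, choose disjoint sets $J_i\subseteq[m]$ of size $v$,
and let $V_i$ consist of the vectors supported on $J_i$. Group $i$ cannot
distinguish some pair $a^{i,0},a^{i,1}\in\{0,1\}^K$ whose $k$th bits are
$0$ and $1$. For $j\in J_i$, let the $j$th bits of the samples of
$\psi(x)$ form the vector $a^{i,x[j]}$. At every other position $j$, put
$x[j]$ in sample $k$ and zero in the other samples.

Now suppose that the decoding complexity is less than
$2^{v-2}\le\sqrt M$. The answers of the remaining workers on all the
datasets $\psi(x)$ are given by tables with at most $N\ell\,2^{m-v}<M/4$
bits in total. The parameters, the index $k$, the remaining groups, their
subspaces and the decoding circuit take $O(m^2\sqrt M)$ more bits. By
Lemma~\ref{lem:distance}, these data determine $f(x)$ for every $x$. At
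most $2^{M/2}$ functions have such a description.
\end{proof}

\subsection{A Scheme with Nearly Quadratic Storage}

The next scheme is the cross subspace alignment code of Jia and
Jafar~\cite{csa}, applied to the algebraic normal form of $f$. We include
the short verification.

Let $0<\epsilon\le1$ and $N\ge(1+\epsilon)K$. Take
$q=2^{\lceil\log(N+K)\rceil}$ and distinct elements
$\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K$ of $\F_q$. Partition $[K]$
into at most $\lceil m/\epsilon\rceil$ nonempty batches $B_i$ of size at
most $\lceil\epsilon K/m\rceil$. Let $u_i$ be the vector polynomial of
degree less than $|B_i|$ with $u_i(\beta_k)=X_k$ for $k\in B_i$. Let $P$
be the algebraic normal form of $f$, which has degree at most $m$. Worker
$n$ stores all the vectors $u_i(\alpha_n)$ and returns $\Phi(\alpha_n)$,
where
\[
\Phi(z)=\sum_iP(u_i(z))\prod_{k\notin B_i}(z-\beta_k).
\]
The $i$th summand has degree at most
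$K-1+(m-1)(|B_i|-1)\le(1+\epsilon)K-1$, and $\Phi(\beta_k)\ne0$ exactly
when $f(X_k)=1$. One Reed--Solomon decoding therefore recovers all the
outputs, which gives the following result.

\begin{theorem}[Consequence of \cite{csa}]\label{thm:csa}
Let $0<\epsilon\le1$ and $N\ge(1+\epsilon)K$. There is an encoder, both
linear and bitwise, with $s=O(\epsilon^{-1}m^2\log N)$, for which every
Boolean function has a $\lfloor(N-(1+\epsilon)K)/2\rfloor$-secure scheme
with $\ell=\lceil\log(N+K)\rceil$. The decoder has size polynomial in $N$
and depends on neither $f$ nor $m$.
\end{theorem}

For example, take $N=4K$, $b=K$ and $m\le K\le m^{O(1)}$. For almost every
$f$, Theorems~\ref{thm:storage} and~\ref{thm:csa} place the least storage
at which a linear or bitwise scheme has polynomial decoding complexity
between $\Omega(m^2/\log m)$ and $O(m^2\log m)$.

\section{Concluding Remarks and Future Directions}

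We determined the security threshold of almost every Boolean function for
a fixed number of workers with one sample of storage each, and proved an
asymptotically tight download bound for growing systems. In these
settings, no encoder that is too small to contain the truth table improves
on the better of replication and downloading the data. The functions in
our bounds are not explicit, the constant $\eta$ is very small, and we
have not treated schemes that err with small probability.

The main open problem is to handle arbitrary encoders with storage $Cm$
for a large constant $C$. This requires a lower bound for locally
decodable codes. Let $G$ be an abelian group of constant exponent $r$, and
let $\nu$ map points to $G$. Suppose that every $f$ has a table $h$ on
$G$, with entries of constant size, such that $f(x)$ is a fixed function
of $(h(w+i\nu(x)))_{i\in\mathbb Z_r}$ for all $w$ and $x$. Matching vector
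codes have this form~\cite{efremenko}. Index $N=r^K$ workers by
$a\in\mathbb Z_r^K$, and let worker $a$ store $\sum_ka_k\nu(X_k)$ and
apply $h$ to it. Each output is determined by each of $N/r$ disjoint sets
of workers, so the scheme is $b$-secure whenever $2b<N/r$. If
$|G|=2^{O(m)}$, then for a large constant $K$ it beats replication with
storage $O(m)$ and constant download. Extending
Theorem~\ref{thm:download} to all $s=O(m)$ would thus rule out such codes
of polynomial length. We know of no such lower bound, although even the
recently improved constant-query codes of \cite{psm} have superpolynomial
length.

\begin{thebibliography}{99}

\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi,
and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for
resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{ya} C.-S. Yang and A.~S. Avestimehr, ``Coded computing for secure
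Boolean computations,'' arXiv:2001.08720, 2020.

\bibitem{csa} Z.~Jia and S.~A. Jafar, ``Cross subspace alignment codes for
coded distributed batch computation,'' arXiv:1909.13873, 2019.

\bibitem{soto} P.~Soto, ``Optimal secure coded distributed computation
over all fields,'' arXiv:2504.18038, 2025.

\bibitem{list} M.~Soleymani, R.~E. Ali, H.~Mahdavifar, and A.~S.
Avestimehr, ``List-decodable coded computing: Breaking the adversarial
toleration barrier,'' arXiv:2101.11653, 2021.

\bibitem{berrut} T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Berrut
approximated coded computing: Straggler resistance beyond polynomial
computing,'' arXiv:2009.08327, 2020.

\bibitem{general} P.~Moradi, H.~Akbarinodehi, and M.~A. Maddah-Ali,
``Learning-theoretic foundation for general coded computing: The
adversarial setting,'' arXiv:2610.27440, 2026.

\bibitem{bw} K.~Blackwell and M.~Wootters, ``Limitations to computing
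quadratic functions on Reed--Solomon encoded data,'' arXiv:2505.08000,
2025.

\bibitem{rrg} M.~Rudow, K.~V. Rashmi, and V.~Guruswami, ``A locality-based
approach for coded computation,'' arXiv:2002.02440, 2020.

\bibitem{kt} J.~Katz and L.~Trevisan, ``On the efficiency of local
decoding procedures for error-correcting codes,'' in \emph{Proc. STOC},
2000.

\bibitem{pp} J.~Park and H.~T. Pham, ``A proof of the Kahn--Kalai
conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~37, 2024; arXiv:2203.17207.

\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved
bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, no.~3,
2021.

\bibitem{bgkl} L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam,
``Communication complexity of simultaneous messages,'' \emph{SIAM J.
Comput.}, vol.~33, no.~1, 2003.

\bibitem{prs} P.~Pudl\'ak, V.~R\"odl, and J.~Sgall, ``Boolean circuits,
tensor ranks, and communication complexity,'' \emph{SIAM J. Comput.},
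vol.~26, no.~3, 1997.

\bibitem{efremenko} K.~Efremenko, ``3-query locally decodable codes of
subexponential length,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, 2012.

\bibitem{psm} ``Quasipolynomial-size private simultaneous messages,
improved PIR and LDC,'' arXiv:2612.15483, 2026.

\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:owners}}

We use the following form of \cite[Theorem~1.1]{pp}. A $p$-random subset
contains each element independently with probability $p$.

\begin{theorem*}[Park and Pham]
There is an absolute constant $C$ with the following property. Let
$\mathcal W$ be a family of subsets of a finite set $Y$, each of size at
most $w$, where $w\ge2$. Suppose that a $p$-random subset of $Y$ contains
a member of $\mathcal W$ with probability less than $1/2$. Then for every
$0<q\le p/(C\log w)$ there is a family $\mathcal G$ of subsets of $Y$ such
that every member of $\mathcal W$ contains a member of $\mathcal G$, and
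$\sum_{G\in\mathcal G}q^{|G|}\le1/2$.
\end{theorem*}

Recall the constants in \eqref{eq:constants}, and note that
$\gamma\le1/4$. The numbers $a$ and $\tau$ chosen below range over a
finite set that depends only on $\epsilon$ and $c$. All estimates for
large $m$ are therefore uniform under \eqref{eq:range}.

\emph{Step 1: Passing to a spread family at small cost.}
For $0\le i\le J$, put $a_i=\gamma J^{-i}$ and choose
$F_i\subseteq\Omega$ to maximize
\[
\Pr_{X\in\D_0}[F\subseteq\Lambda(X)]\cdot M^{a_i|F|},
\]
where $X$ is uniform. Write $M^{-d_i}$ for the probability at $F=F_i$. It
is positive, so $|F_i|\le N$. Comparison with the empty set gives
$d_i\le a_iN$. For $i<J$, comparison with $F_{i+1}$ gives
\[
d_i\le a_i(|F_i|-|F_{i+1}|)+d_{i+1}\le a_i(|F_i|-|F_{i+1}|)+a_iN/J .
\]
The $J$ differences $|F_i|-|F_{i+1}|$ sum to at most $N$, so one of them
is at most $N/J$. For that $i$ we have $d_i\le2a_iN/J\le\rho a_iK$. Put
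\[
a=a_i,\qquad F=F_i,\qquad \tau=\gamma a/100,\qquad
\D_1=\{X\in\D_0:F\subseteq\Lambda(X)\}.
\]
Since $\eta\le\rho a=\gamma\tau/10$, we have
\begin{equation}\label{eq:D1}
|\D_1|\ge M^{(1-\eta-\rho a)K}\ge M^{(1-\gamma\tau/5)K}.
\end{equation}
From now on $X$ is uniform in $\D_1$. By the maximality of $F$,
\begin{equation}\label{eq:spread}
\Pr[G\subseteq\Lambda(X)]\le M^{-a|G|}
\qquad\text{for all }G\subseteq\Omega\setminus F .
\end{equation}

\emph{Step 2: Covering the witnesses.}
Let $H$ be the set of cells that lie in $\Lambda(X)$ with probability at
least $M^{\tau-1}$. Then $F\subseteq H$ and $|H|\le NM^{1-\tau}$. Let $L$
be the union of $H$ and an $M^{-\tau}$-random subset of
$\Omega\setminus H$. Since $|\Omega|\le M^{1+2\eta}$ and $\tau\le\gamma$,
incompressibility gives
\[
\mathbb E|T(L)|\le M^{3\eta}\bigl(|H|+M^{-\tau}|\Omega|+M^{1-\gamma}\bigr)
\le3M^{1+5\eta-\tau}.
\]
Let $B$ be the set of points that lie in $T(L)$ with probability at least
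$1/2$. As $\eta\le\tau/40$,
\[
|B|\le6M^{1+5\eta-\tau}\le M^{1-\tau/2}.
\]

For $x\notin B$, apply the theorem of Park and Pham to the sets
$W\setminus H$, where $W$ runs over the witnesses for $x$. Take
$Y=\Omega\setminus H$, $w=2N$, $p=M^{-\tau}$ and $q=M^{-2\tau}$. We obtain
a family $\mathcal G_x$ of subsets of $\Omega\setminus H$ such that every
witness for $x$ contains a member of $\mathcal G_x$, and
\begin{equation}\label{eq:cover}
\sum_{G\in\mathcal G_x}M^{-2\tau|G|}\le\frac12 .
\end{equation}
In particular, the members of $\mathcal G_x$ are nonempty. For $x\in B$,
put $\mathcal G_x=\emptyset$.

\emph{Step 3: Defining the graph.}
Call $G\in\mathcal G_x$ \emph{small} if $|G|\le8/a$, and \emph{large}
otherwise. Let $C_x$ be the union of the small members of $\mathcal G_x$.
By \eqref{eq:cover} there are at most $M^{16\tau/a}=M^{0.16\gamma}$ small
members, so $|C_x|\le M^{\gamma/2}$.

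Call a cell \emph{popular} if it lies in $C_x$ for more than $M^\gamma$
points $x$. There are at most $M^{1-\gamma/2}$ popular cells. Join each
point $x$ to the cells of $C_x$ that are not popular. All degrees in this
graph are at most $M^\gamma$.

\emph{Step 4: Discarding three kinds of datasets.}
First, discard $X$ if $\Lambda(X)$ contains a popular cell. Popular cells
lie outside $H$, so this has probability at most
$M^{1-\gamma/2}M^{\tau-1}=o(1)$.

Second, discard $X$ if $\Lambda(X)$ contains at least half of a large
member $G$ of some $\mathcal G_x$. Such a $G$ is disjoint from $F$. By
\eqref{eq:spread}, the probability for one $G$ is at most
\[
2^{|G|}M^{-a|G|/2}\le M^{-2\tau|G|}M^{-a|G|/4}\le M^{-2\tau|G|}M^{-2}.
\]
Summing over $G$ by \eqref{eq:cover}, and then over the $M$ points $x$,
bounds the total probability by $1/M$.

Third, call an index $k$ \emph{irregular} for $X$ if $X_k\in B$, or if
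$X_k$ has a common neighbor with $X_{k'}$ for some $k'<k$. Given the
earlier samples, at most $|B|+KM^{2\gamma}\le M^{1-\tau/3}$ values of
$X_k$ make $k$ irregular. Hence at most $2^KM^{(1-\gamma\tau/3)K}$
datasets have more than $\gamma K$ irregular indices. Discard them. By
\eqref{eq:D1}, they form a fraction at most
$(2M^{-2\gamma\tau/15})^K=o(1)$ of $\D_1$.

At least half of $\D_1$ remains.

\emph{Step 5: Fixing the owners.}
For a remaining dataset $X$, let $I(X)$ be its set of regular indices, so
that $|I(X)|\ge(1-\gamma)K$. For $k\in I(X)$, let $O_k(X)$ be the set of
workers $n$ for which $(n,g_n(X))$ is adjacent to $X_k$. These sets are
disjoint, because a common member would make the larger of the two indices
irregular. Since $c\eta\le\gamma/4$, the number of possible patterns
$\bigl(I(X),(O_k(X))_{k\in I(X)}\bigr)$ is at most
\[
2^K(K+1)^N\le\bigl(2^{c+1}M^{c\eta}\bigr)^K\le M^{\gamma K/2}.
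\]
Let $\D$ consist of the remaining datasets with the most common pattern
$(I,(O_k)_{k\in I})$. By \eqref{eq:D1},
\[
|\D|\ge\tfrac12M^{(1-\gamma\tau/5-\gamma/2)K}\ge M^{(1-\gamma)K},
\]
and (a) holds by construction.

To prove (b), let $X,X'\in\D$ and $k\in I$, and let
$W\subseteq\Lambda(X)\cup\Lambda(X')$ be a witness for $X_k$. The index
$k$ is regular, so $X_k\notin B$ and $W$ contains a nonempty
$G\in\mathcal G_{X_k}$. One of $\Lambda(X)$ and $\Lambda(X')$ contains at
least half of $G$. Neither dataset was discarded, so $G$ is small and none
of its cells is popular. Every cell of $G$ is therefore adjacent to $X_k$.
\qed

\end{document}
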